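\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}

\title{A Short Proof that ERGMs are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bannister, Devanny, and Eppstein proved three hardness results for exponential random graph models with individual edge weights and one common triangle weight: the partition function is $\cc{\#P}$-hard to compute, it is $\cc{NP}$-hard to approximate within an exponential factor, and even very inaccurate sampling is intractable unless $\cc{RP}=\cc{NP}$. We obtain all three from one short reduction, which adds a single vertex to a graph and is verified by three one-edge changes. The only outside fact it needs is the hardness of deciding and counting for 3SAT. The same added vertex gives a short proof of their dichotomy theorem for induced subgraph features.
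\end{abstract}

\section{Introduction}

An \emph{exponential random graph model} (ERGM) scores each graph on a fixed vertex set by adding up weights for the local patterns in it, and chooses a graph with probability exponential in its score. These models come from the statistics of social networks~\cite{HL,FS}, where the weight of an edge expresses the affinity of two people and the weight of a triangle expresses the effect of a common acquaintance. To use a model, one wants to sample from it and to evaluate its normalizing constant, the \emph{partition function}.

Bhamidi, Bresler, and Sly~\cite{BBS} showed that local Markov chains for ERGMs can mix exponentially slowly. Bannister, Devanny, and Eppstein~\cite{BDE} gave lower bounds that apply to all algorithms, by way of triangle-free subgraphs. For approximation and sampling they use Yannakakis's theorem that a largest triangle-free subgraph is hard to find~\cite{Yan}. For exact computation they need a second route. It starts from the hardness of counting perfect matchings in cubic bipartite graphs~\cite{DL}, which rests on Valiant's theorem on the permanent, and it replaces every vertex and edge by a gadget.

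Here we prove their main results with a single reduction. For $n$-vertex ERGMs with an integer weight for each potential edge and one integer weight common to all triangles, all of magnitude polynomial in $n$, and for every polynomial $p$:
\begin{itemize}
\item Approximating the partition function within a factor $2^{p(n)}$ is $\cc{NP}$-hard (Theorem~\ref{thm:approx}).
\item Computing it exactly is $\cc{\#P}$-hard (Theorem~\ref{thm:exact}).
\item Polynomial-time sampling within total variation distance $1-1/p(n)$ would imply $\cc{RP}=\cc{NP}$ (Theorem~\ref{thm:sample}).
\end{itemize}
We also reprove their dichotomy for induced subgraph features (Theorem~\ref{thm:dichotomy}), with one congruence taking the place of their feature replacement construction and their separate reductions for triangles and paths. Approximation and sampling are hard on the same side of the dichotomy (Theorem~\ref{thm:allH}).

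The saving comes from letting the edge weights do the work of the gadgets. We use them to freeze a graph $G$ in place, leaving free only the edges to one extra vertex. A penalty on triangles then asks the neighbors of that vertex to be independent in $G$. Nothing about the complexity of triangle-free subgraphs or of matchings is needed.

The individual devices are known. Adding a vertex to turn edges into triangles is a familiar way to reduce vertex cover to covering triangles by edges; see Kortsarz, Langberg, and Nutov~\cite{KLN}. Lemma~\ref{lem:conflict} is Karp's reduction~\cite{Karp} in the form used by Feige et al.~\cite{FGLSS}. Amplifying optimal solutions until they dominate a sum is standard~\cite{JVV}, as is recovering a count from one evaluation at a large argument~\cite{Val}, and both are used in~\cite{BDE}. Our contribution is to combine them into a shorter proof.

\section{Preliminaries}

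\paragraph{Exponential random graphs.}
Throughout, $X$ ranges over the $2^N$ graphs on a set of $n$ vertices, where $N=\binom n2$. An ERGM is specified by a \emph{score} $s(X)$, a weighted sum of features of $X$. Its partition function and distribution are
\[
Z=\sum_X 2^{s(X)},\qquad \Pr[X]=2^{s(X)}/Z,
\]
with base $2$ as in~\cite{BDE}. Weights are integers written in unary, so $Z$ has a binary expansion of polynomial length. An \emph{edge--triangle ERGM} has a score of the form
\[
s(X)=\sum_{e\in E(X)}w_e+w_\triangle\, t(X),
\]
where $t(X)$ is the number of triangles in $X$. The letter $p$ denotes an arbitrary fixed polynomial, whose coefficients we may take to be positive integers.

\paragraph{Computational problems.}
Our reduction starts from satisfiability.

\begin{problem} \prob{\#3SAT}

\prob{Input:} a formula $\varphi$ in conjunctive normal form, with at most three literals per clause

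\prob{Output:} the number $\#\varphi$ of satisfying assignments to the variables occurring in $\varphi$
\end{problem}

Computing $\#\varphi$ is $\cc{\#P}$-complete, and deciding whether $\#\varphi>0$ is $\cc{NP}$-complete~\cite[Chapters 2 and 17]{AB}. For the dichotomy alone, we also use the fact that counting all independent sets of a graph is $\cc{\#P}$-complete~\cite{Val,PB}.

\begin{lemma}\label{lem:conflict}
From a formula $\varphi$ as above, with $k$ clauses, one can construct in polynomial time a graph $G_\varphi$ that has exactly $\#\varphi$ independent sets of size $k$ and none larger.
\end{lemma}
\begin{proof}
For each clause, make a vertex for each assignment to its variables that satisfies it. Join two vertices if they disagree on a variable. The vertices of one clause form a clique. Hence an independent set has size at most $k$, and one of size $k$ is a consistent choice of an assignment for every clause, that is, a satisfying assignment of $\varphi$.
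\end{proof}

\section{Inapproximability}

We construct a score whose best graphs represent the satisfying assignments, and then scale it up until the other graphs are negligible.

\begin{definition}\label{def:cone}
Let $G=(V,E)$ be the graph $G_\varphi$. Add a new vertex $o$, put $n=|V|+1$, and call the pairs $ov$ with $v\in V$ \emph{spokes}. The \emph{cone score} is the edge--triangle score with
\[
w_\triangle=-2,\qquad
w_e=\begin{cases}
2n&\text{if $e\in E$,}\\
1&\text{if $e$ is a spoke,}\\
-1&\text{otherwise.}
\end{cases}
\]
Its \emph{target} is $M=2n|E|-2t(G)+k$.
\end{definition}

\begin{lemma}\label{lem:cone}
Every graph has cone score at most $M$, and exactly $\#\varphi$ graphs have cone score $M$.
\end{lemma}
\begin{proof}
Let $X$ have maximum score. It contains every edge of $G$, because adding a missing one gains $2n$ and loses at most $2(n-2)$ to new triangles. It has no other edge within $V$, because deleting one gains at least $1$. The neighbors of $o$ are independent, because deleting a spoke that lies in a triangle loses $1$ and gains at least $2$.

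Thus $X$ consists of $G$ and the spokes to an independent set $I$ of $G$. Every graph of this form has score $2n|E|-2t(G)+|I|$, so the claim follows from Lemma~\ref{lem:conflict}.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $s$ be an integer-valued score that never exceeds the integer $M$ and equals $M$ on exactly $K$ graphs. For an integer $r\ge1$, put $L=N+r$. Then the ERGM with score $Ls$ has
\[
Z=2^{LM}(K+\varepsilon),\qquad 0\le\varepsilon\le2^{-r}.
\]
\end{lemma}
\begin{proof}
There are at most $2^N$ other graphs, and each contributes at most $2^{L(M-1)}$.
\end{proof}

Write $\mathcal E(\varphi,r)$ for the ERGM obtained by applying Lemma~\ref{lem:scale} to the cone score, so that $K=\#\varphi$. When $r$ is polynomial in $n$, its weights have polynomial magnitude, and they and $M$ are computable in polynomial time.

\begin{theorem}\label{thm:approx}
Approximating the partition function of an edge--triangle ERGM within a factor $2^{p(n)}$ is $\cc{NP}$-hard.
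\end{theorem}
\begin{proof}
Use $\mathcal E(\varphi,2p(n)+1)$. If $\varphi$ is satisfiable then $K\ge1$, and the approximation is at least $2^{LM-p(n)}$. Otherwise $K=0$, and it is at most $2^{LM-p(n)-1}$.
\end{proof}

\section{Hardness}

Exact computation and sampling need no further construction.

\begin{theorem}\label{thm:exact}
Computing the partition function of an edge--triangle ERGM is $\cc{\#P}$-hard.
\end{theorem}
\begin{proof}
For $\mathcal E(\varphi,1)$ we have $\#\varphi=\lfloor Z/2^{LM}\rfloor$.
\end{proof}

\begin{theorem}\label{thm:sample}
Suppose that a randomized polynomial-time algorithm, given any edge--triangle ERGM, samples it to within total variation distance $1-1/p(n)$. Then $\cc{RP}=\cc{NP}$.
\end{theorem}
\begin{proof}
Abbreviate $p(n)$ to $p$. Run the algorithm $2p$ times independently on $\mathcal E(\varphi,p+1)$, and accept if some output has unscaled score $M$. This never happens if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, the ERGM gives these graphs probability $K/(K+\varepsilon)\ge1-2^{-p-1}\ge1-1/(2p)$. Each run therefore produces one with probability at least
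\[
\Bigl(1-\frac1{2p}\Bigr)-\Bigl(1-\frac1p\Bigr)=\frac1{2p},
\]
and we accept with probability at least $1-1/e>1/2$.
\end{proof}

The distance is written as $1-o(1)$ in~\cite{BDE}. Theorem~\ref{thm:sample} makes this precise, and allows the $o(1)$ term to be any inverse polynomial. Some limit on the rate is necessary, since the uniform distribution is within distance $1-2^{-N}$ of every distribution on $n$-vertex graphs.

\section{Dichotomy}

We now allow other features. A \emph{copy} of a graph $H$ is a graph $H'$ isomorphic to $H$ whose vertices are among those of the model. It \emph{occurs} in $X$ if the subgraph that $X$ induces on those vertices is $H'$ itself. As in~\cite{BDE}, the features for $H$ are the indicators that particular copies occur, each with its own weight, and the number of copies that occur.

\begin{problem} \prob{$S$-ERGM-PARTITION}, for a fixed set $S$ of graphs

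\prob{Input:} an ERGM that uses only features for graphs in $S$

\prob{Output:} its partition function
\end{problem}

The easy case is the same factorization as in~\cite{BDE}.

\begin{lemma}\label{lem:easy}
If no graph in $S$ has more than two vertices, then \prob{$S$-ERGM-PARTITION} has a polynomial-time algorithm.
\end{lemma}
\begin{proof}
Each indicator depends on at most one pair of vertices. Collecting terms gives $s(X)=c+\sum_{e\in E(X)}w_e$, so $Z=2^c\prod_e(1+2^{w_e})$, with the product over all $N$ pairs.
\end{proof}

For the hard case, fix a graph $H$ with $h\ge3$ vertices. Any three vertices span two edges or two non-edges. Complementing every copy used by a model preserves $Z$ and complements the random graph. So we may assume that $H$ has two edges with a common endpoint.

\begin{definition}\label{def:copies}
Given a graph $G=(V,E)$, add a vertex $o$ and define spokes as before. For each edge $uv\in E$, choose a copy $H_{uv}$ of $H$ on $o$, $u$, $v$, and $h-3$ new vertices of its own, in which $ou$ and $ov$ are edges. The other $q=\binom h2-2\ge1$ pairs of vertices of $H_{uv}$ are its \emph{private pairs}.
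\end{definition}

A private pair of $H_{uv}$ either equals $uv$ or contains one of the $h-3$ new vertices. Hence it is not a spoke, and it lies in none of the other chosen copies. There are now $n=1+|V|+(h-3)|E|$ vertices, and $N=\binom n2\ge|V|+q|E|$.

\begin{lemma}\label{lem:hard}
If $S$ contains $H$, then \prob{$S$-ERGM-PARTITION} is $\cc{\#P}$-hard.
\end{lemma}
\begin{proof}
We compute the number $i(G)$ of independent sets of a graph $G$. Give the indicator of each $H_{uv}$ weight $N$, use no other features, and put $Y=2^N+2^q-1$.

Fix the set $I\subseteq V$ of vertices whose spokes are present, and let $m(I)$ be the number of edges of $G$ within $I$. Summing over the settings of the private pairs of $H_{uv}$ gives a factor $Y$ if $u,v\in I$, because exactly one setting makes the copy occur. Otherwise it gives a factor $2^q$. Each of the remaining $N-|V|-q|E|$ pairs gives a factor $2$. Therefore
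\[
Z=\sum_{I\subseteq V}2^{N-|V|-q\,m(I)}\,Y^{m(I)}\equiv 2^{N-|V|}\,i(G)\pmod Y.
\]
Since $2^{N-|V|}\,i(G)\le2^N<Y$, we get $i(G)=(Z\bmod Y)/2^{N-|V|}$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
\prob{$S$-ERGM-PARTITION} is solvable in polynomial time when every graph in $S$ has at most two vertices, and is $\cc{\#P}$-hard for all other $S$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:easy} and~\ref{lem:hard}.
\end{proof}

This completes the four theorems of~\cite{BDE}. Their introduction also asserts that approximation and sampling stay hard for every such $H$, so we include a proof.

\begin{theorem}\label{thm:allH}
For every fixed $H$ with at least three vertices, Theorems~\ref{thm:approx} and~\ref{thm:sample} also hold for ERGMs that use only indicators of copies of $H$.
\end{theorem}
\begin{proof}
Those two proofs need only a score and target, constructible in polynomial time, to which Lemma~\ref{lem:scale} applies with $K>0$ exactly when $\varphi$ is satisfiable. Apply Definition~\ref{def:copies} to $G_\varphi$. Score $3$ for each private pair on which $X$ agrees with that pair's copy, $1$ for each spoke present, and $-2$ for each $H_{uv}$ that occurs. At a maximum all private pairs agree, since correcting one gains $3$ and loses at most $2$. Also no $H_{uv}$ occurs, since deleting $ou$ would lose $1$ and gain at least $2$. So the spokes lead to an independent set $I$, and every graph of this form scores $3q|E|+|I|$. By Lemma~\ref{lem:conflict}, the target $M=3q|E|+k$ has the required property.

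It remains to eliminate the terms that reward a single pair for being an edge or a non-edge. In each case, $H$ has a pair in the rewarded state. Replace the term by the indicator, with the same weight, of a copy of $H$ that contains the given pair in that state and has $h-2$ new vertices of its own. The new term is at most the old one. It can be made equal by setting the pairs of this copy that meet its new vertices, and no other feature involves those pairs. So the maximum score is unchanged.
\end{proof}

\section{Conclusion}

The edges at a single vertex of an ERGM already suffice to encode the independent sets of an arbitrary graph. For edge and triangle features this yields the identity $Z=2^{LM}(\#\varphi+\varepsilon)$, from which the hardness of evaluation, approximation, and sampling can each be read off. The same encoding works for every feature graph with at least three vertices. Like the results of~\cite{BDE}, these are worst-case statements that rely on weights varying across the network, and they do not address models in which all vertices are interchangeable.

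\end{document}
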